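# The Directional Bias of Stochastic Gradient Descent in Kernel Regression without Diagonal Dominance: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Huo and Mei showed that Stochastic Gradient Descent (SGD) with a moderate, annealed step-size aligns its error with the top eigenvector of the Gram matrix, provided that this matrix is nearly diagonal. We remove that hypothesis and determine how accurate the alignment can be. The accuracy is governed by one number $\mu$, which measures how strongly single samples couple the top eigenvector to its orthogonal complement. Under an explicit step-size condition, the alignment defect is $O(\mu)$ from every initial point not orthogonal to that eigenvector. Conversely, for every Gram matrix with a spectral gap, no schedule of moderate step-sizes reduces the defect below order $\mu$. We also bound the misalignment of a single run, which gives a generalization comparison with high probability. For kernels bounded between two positive constants, the optimal defect has the order of the stable rank minus one. For a Gaussian kernel of fixed bandwidth on $n$ random unit vectors in $\mathbb R^d$, it has order $1/\min(n,d)$.

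## 1 Introduction

SGD is usually chosen because its iterations are cheap, but it also affects which estimator is obtained. In kernel regression, estimators with the same training loss can have very different estimation errors. The difference comes from the direction of the error vector $b=\alpha-\hat\alpha$, where $\hat\alpha$ is the coefficient vector of the interpolant. The best direction is the eigenvector of the Gram matrix $K$ with the largest eigenvalue $\gamma_1$. An algorithm's preference among directions is called its directional bias.

Earlier results on SGD fall into two groups. With small step-sizes, SGD and the randomized Kaczmarz method favor the small eigenvalues [1, 8, 10]. With a moderate step-size followed by annealing, SGD can favor the largest one. Wu, Zou, Braverman and Gu [10] proved this for linear regression with nearly orthogonal data and sampling without replacement. Luo, Huo and Mei [7] treated kernel regression with independent sampling. Their main theorem gives

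$$\mathcal E_k:=1-\frac{E\|Kb_k\|}{\gamma_1E\|b_k\|}\le 2\epsilon \tag{1}$$

at a suitable time $k$, if $|K_{ij}|\le\tau$ for $i\ne j$ and $n\tau<\mathrm{poly}(\epsilon)$. We call $\mathcal E_k$ the *alignment defect*. Alpay and Battaglia [1] note that this result restricts $K$ and concerns a ratio of expectations. The restriction excludes, for instance, a Gaussian kernel of fixed bandwidth on the unit sphere.

For Gradient Descent (GD), Beugnot, Mairal and Rudi [2] obtain alignment with the top eigenvector from step-sizes just below the stability threshold. They need no orthogonality, because GD does not mix eigendirections. For quadratics with additive Gaussian gradient noise, Deng et al. [3] show in a high-dimensional limit that a very high gradient alignment decreases in expectation after a step of any size. Their noise model does not cover the multiplicative sampling noise studied here.

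**Our contributions** are threefold.

1. We replace diagonal dominance by a coupling parameter $\mu=\mu(K)$, defined for every Gram matrix. Under a step-size condition that extends the window of [7], we prove $\mathcal E_k=O(\mu)$ (Theorem 1). This contains the main theorem of [7]. It also covers ill-conditioned matrices whose off-diagonal entries are as large as the diagonal ones, up to a constant factor.
2. We prove a matching lower bound, valid for every Gram matrix, every schedule of moderate step-sizes and every time (Theorem 2).
3. We bound the angle in a single run (Theorem 3) and deduce a high-probability generalization bound (Theorem 4).

Tracking the top component and the remainder by two coupled inequalities is the method of [7, 10]. The parameter $\mu$ resembles the variance parameters used for streaming PCA [5] and stochastic power iteration [6]. Our treatment of arbitrary initial points is a quantitative version of an idea of Furstenberg and Kifer [4], namely that slowly growing vectors form an invariant subspace.

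**Organization.** Section 2 formulates the problem and the step-size condition. Section 3 states the theorems, Section 4 applies them to specific kernels, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Problem Formulation

We recall the model and the algorithms in Subsections 2.1 and 2.2. Subsection 2.3 gives the assumption and two families that satisfy it.

### 2.1 Kernel Regression

Let $(x_i,y_i)_{i=1}^n$ be data, with $n\ge2$. Assume that $K=(K(x_i,x_j))_{i,j}$ is positive definite, and denote its columns by $K_i$. The estimator $f=\sum_i\alpha_iK(x_i,\cdot)$ is fitted by minimizing $\frac1{2n}\|y-K\alpha\|^2$. The minimizer is $\hat\alpha=K^{-1}y$, and the error at step $t$ is $b_t=\alpha_t-\hat\alpha$.

### 2.2 One step SGD/GD update

Step-sizes $\eta_t>0$ are deterministic. With independent indices $i_t$, uniform on $\{1,\dots,n\}$, the errors satisfy

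$$\text{SGD: } b_{t+1}=(I-\eta_tK_{i_t}K_{i_t}^T)\,b_t,\qquad\quad \text{GD: } b_{t+1}=\Big(I-\frac{\eta_t}nK^2\Big)b_t .$$

### 2.3 Assumptions and Notations

**Notations.** Unmarked norms are Euclidean or spectral. Let $\gamma_1\ge\dots\ge\gamma_n>0$ be the eigenvalues of $K$, and let $v$ be a unit eigenvector for $\gamma_1$. Put

$$P=I-vv^T,\qquad \Gamma=1-\gamma_2^2/\gamma_1^2,\qquad S(b)=\|Pb\|^2/\|b\|^2,$$

with $S(0)=1$. Thus $S(b)$ is the squared sine of the angle between $b$ and $v$. Split each column as $K_i=\gamma_1v_iv+u_i$, where $u_i=PK_i$, and set

$$p_i=\gamma_1^2v_i^2,\qquad q_i=\|u_i\|^2,\qquad q_{\max}=\max_iq_i,\qquad L=\max_i\|K_i\|^2 .$$

The *coupling parameter* and its uniform version are

$$\mu=\frac1L\sum_{i=1}^nv_i^2q_i,\qquad \bar\mu=\max\Big\{\mu,\ \max_i\frac{p_iq_i}{L^2}\Big\}.$$

Both lie in $[0,1]$. Finally, let $\psi(m)=1-\max(m^{-1},m^{-4})$ for $m>0$. This function is positive exactly when $m>1$.

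**Assumption 1 (Moderate step-size).** For constants $B\ge2$ and $\kappa\in(0,1/2]$, the step-size $\eta$ satisfies:

- (a) $\eta L\le B$, and $|1-\eta p_i|\ge1/B$ for all $i$;
- (b) $\eta q_i\le2$ whenever $\eta p_i<2$;
- (c) $\displaystyle\sum_i\psi(|1-\eta p_i|)+B^{-4}(2-\eta q_{\max})_+\,\eta\gamma_n^2\ \ge\ \kappa\,\eta\gamma_1^2 .$

**Remark 1.** Let $K$ be diagonal, with largest entries $\lambda_1>\lambda_2$. Then (b) says $\eta\le2/\lambda_2^2$, and the sum in (c) is positive exactly when $\eta>2/\lambda_1^2$. This is the window of [7]. The second term of (c) also admits some smaller, convergent step-sizes. At the other extreme, whenever $v$ has no zero entry, $\eta=3/\min_ip_i$ satisfies the assumption with $B=\eta L$ and $\kappa=1/(2B)$.

In the following two families, $B$ and $\kappa$ do not depend on $n$. The proofs are in Appendix A.

**Proposition 1 (One dominant group of samples).** Let $\mathcal S$ be a set of $n_1\ge1$ indices, let $\theta>0$, and put $\Lambda=\theta^2n_1$. Let $K'$ be $K$ with the rows and columns in $\mathcal S$ set to zero. Let $\zeta\sqrt\Lambda$ be the largest column norm of $K-\theta\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S}^T-K'$. Suppose that, for some $g\in(0,1/3]$,

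$$\|K'\|\le(1-g)\theta n_1,\qquad 2+g\le\eta\Lambda\le1/g,\qquad \eta\|K_j\|^2\le2\quad(j\notin\mathcal S).$$

If $\zeta$ is below a positive threshold depending only on $g$, then Assumption 1 holds with $B=2/g$ and $\kappa=g^2/8$. Moreover $\Gamma\ge g$ and $\bar\mu\le C(g)\zeta^2$.

**Proposition 2 (Kernels bounded above and below).** Suppose $1/\chi\le K_{ij}\le1$ for all $i,j$. Then $\eta=3\chi^4/n$ satisfies Assumption 1 with $B=3\chi^4$ and $\kappa=1/(2B)$. Moreover $\Gamma\ge\chi^{-3}$ and, up to factors depending only on $\chi$,

$$\mu\asymp\varpi:=\sum_{j\ge2}\gamma_j^2/\gamma_1^2 .$$

## 3 Main result

Subsection 3.1 gives the upper and lower bounds on alignment, and Subsection 3.2 applies them to generalization. In this section, $C$ depends only on $B$ and $\kappa$.

### 3.1 Directional bias

A *two-stage schedule* uses a step-size $\eta$ satisfying Assumption 1 for $t<k_1$, and arbitrary step-sizes $\eta_t\le(1-\kappa)/L$ for $k_1\le t<k$. The second stage may be empty. The normalized lengths of the stages are

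$$T_1=\frac{\gamma_1^2}{n}\,k_1\eta,\qquad T_2=\frac{\gamma_1^2}{n}\sum_{t=k_1}^{k-1}\eta_t .$$

**Theorem 1 (Directional bias without diagonal dominance).** Suppose $\Gamma>0$ and $v^Tb_0\ne0$, and let $\epsilon\in(0,1)$. Every two-stage schedule with

$$T_1\ge C\Big(\frac1\Gamma\log\frac{2\|b_0\|}{|v^Tb_0|}+\log\frac1\epsilon\Big)$$

satisfies

$$\Big(1-Ce^{CT_2}(\mu+\epsilon)\Big)\gamma_1\ \le\ \frac{E\|Kb_k\|}{E\|b_k\|}\ \le\ \gamma_1 .$$

**Remark 2.** The initial point affects only the waiting time, and only logarithmically. In the proof in [7], $\tau$ must be polynomially small in the initial top component. Note also that $T_1$ has no upper limit.

The proof is in Appendix C. The next theorem shows that the order $\mu$ cannot be improved. It does not use Assumption 1.

**Theorem 2 (Limit of the directional bias).** Let $K$ be any positive definite matrix, let $b_0\ne0$, and let $B\ge2$. Run SGD with any schedule such that

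$$\eta_tL\le B\quad\text{and}\quad \eta_t\gamma_2^2\le(1-1/B)\,n\qquad\text{for all }t. \tag{2}$$

Put $s_*=\min\{S(b_0),\ \mu/(40B^6)\}$. Then for every $k\ge0$,

$$E\,S(b_k)\ge s_*\qquad\text{and}\qquad \frac{E\|Kb_k\|}{E\|b_k\|}\le\Big(1-\frac{\Gamma s_*}2\Big)\gamma_1 .$$

The proof is in Appendix D. A ratio of expectations can be dominated by rare runs, so we also bound the angle itself.

**Theorem 3 (Directional bias of a single run).** Let $\alpha_0\sim N(\bar\alpha,\sigma^2I)$ be independent of the indices, with $\bar\alpha$ and $\sigma>0$ arbitrary. Let $\epsilon\in(0,1)$. Every two-stage schedule with $T_1\ge C\log\big(E\|b_0\|^2/(\sigma^2\epsilon)\big)$ satisfies

$$E\,S(b_k)\le\mathcal B:=Ce^{CT_2}\big(\mu+T_1\mu\bar\mu+\epsilon\big).$$

**Remark 3.** Take $\epsilon\asymp\mu$, the shortest allowed first stage, and a bounded $T_2$. Then $\mathcal B$ is of order $\mu$ up to one logarithmic factor. When $T_1\bar\mu=O(1)$, it is of order $\mu$, as in Theorem 2.

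The proof is in Appendix E.

### 3.2 Effect of directional bias

Suppose $y_i=f^*(x_i)$ for some $f^*$ in the reproducing kernel Hilbert space. As computed in [7, Section 3.2], the estimation error in the squared Hilbert norm is $\Delta(b)=b^TKb$. Its minimum over all estimators with the same training loss as $b$ is $\Delta^*(b)=\|Kb\|^2/\gamma_1$.

**Theorem 4 (Generalization performance).** In the setting of Theorem 3, let $\delta\in[2\mathcal B,1)$.

- With probability at least $1-\delta$, SGD satisfies $\Delta(b_k)\le(1+2\mathcal B/\delta)\,\Delta^*(b_k)$.
- GD with a constant step-size below $n/\gamma_1^2$ satisfies $\Delta(b_k)/\Delta^*(b_k)\to\gamma_1/\gamma_n$ almost surely as $k\to\infty$.

The GD statement is essentially that of [7] and is included for comparison. Appendix F proves both statements.

## 4 Case Study

The corollaries in this section are proved in Appendix A.

**Diagonally dominant matrices.** In the setting of [7], let $\lambda_1=K_{11}>\lambda_2$ be the two largest diagonal entries. Fix a first-stage step-size in $(2/\lambda_1^2,2/\lambda_2^2)$ and a second-stage step-size below $1/\lambda_1^2$. With $\mathcal S=\{1\}$ and $\theta=\lambda_1$,

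$$\|K'\|\le\lambda_2+n\tau,\qquad \|K_j\|^2\le K_{jj}^2+n\tau^2,\qquad \zeta^2=\sum_{j\ge2}\frac{K_{1j}^2}{\lambda_1^2}\le\frac{n\tau^2}{\lambda_1^2}.$$

Proposition 1 therefore applies once $n\tau$ is below a constant that does not depend on $\epsilon$. Decreasing $\kappa$ if necessary makes the second stage admissible. For bounded $T_2$, Theorem 1 then gives (1) as soon as $n\tau^2\le c\epsilon$, which recovers the main theorem of [7].

The next corollary, together with Theorem 2, shows that this dependence on $\epsilon$ is optimal. It also removes the need for annealing and early stopping.

**Corollary 1.** With $\mathcal S=\{1\}$ and $\theta=\lambda_1$, suppose that $\|K'\|\le(1-g)\lambda_1$ and $\gamma_n\ge g\lambda_1$ for some $g\in(0,1/3]$, and that $\zeta$ is small enough in terms of $g$. Then $\mu\asymp\zeta^2$. Moreover, there is a constant step-size such that, whenever $v^Tb_0\ne0$,

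$$E\|b_k\|^2\le e^{-ck/n}\|b_0\|^2\quad\text{for all }k,\qquad \limsup_{k\to\infty}\mathcal E_k\le C\zeta^2 .$$

All constants depend only on $g$.

**Dense matrices.** For kernels bounded above and below, the optimal order is determined for every data set.

**Corollary 2.** Suppose $1/\chi\le K_{ij}\le1$ and $v^Tb_0\ne0$. Let $\mathcal E^*$ be the infimum of $\mathcal E_k$ over all $k$ and all schedules satisfying (2) with $B=3\chi^4$. With constants depending only on $\chi$,

$$c\min\{S(b_0),\varpi\}\le\mathcal E^*\le C\varpi .$$

So, from a misaligned start, the defect can tend to zero along a sequence of such matrices if and only if the stable rank $1+\varpi$ tends to one.

**Corollary 3.** Fix $\omega>0$. Let $K_{ij}=\exp(-\omega\|x_i-x_j\|^2/2)$, with the $x_i$ independent and uniform on the unit sphere of $\mathbb R^d$. If $\min(n,d)\ge C(\omega)$, then with probability at least $1-2e^{-(n+d)}$,

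$$\mu\asymp\bar\mu\asymp\varpi\asymp\frac1{\min(n,d)},$$

with constants depending only on $\omega$.

To cover this kernel, [7] requires $d\gg n$ and a bandwidth tending to zero. Neither is needed here.

**Clustered data.** If $n_1<gn/2$ in Proposition 1, then $\eta<n/\gamma_1^2$, because $\gamma_1=(1+O(\zeta))\theta n_1$. Both parts of Theorem 4 then apply with the same step-size. For a kernel with unit diagonal, the factor lost by GD is $\gamma_1/\gamma_n\ge\theta n_1/2$, which grows with the size of the cluster.

## 5 Discussion and Further Work

**Implication to kernel learning.** Alignment does not require the data points to be dissimilar. It requires the columns that carry the top eigenvector to be nearly parallel to it. An isolated point, a tight cluster and a nearly constant kernel are three ways in which this happens.

**Implication to the SGD scheme.** By Theorem 2, tuning the schedule within (2) cannot remove a defect of order $\mu$. Alignment should also be distinguished from convergence. In Corollary 1 both occur. For ill-conditioned matrices, our first stage aligns the error by amplifying its top component. Theorem 4 then compares the output with estimators of equal training loss, and it does not say that this loss is small.

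**Open questions.** We have not shown that Assumption 1 is necessary. We also do not know the weakest condition under which the term $T_1\mu\bar\mu$ can be dropped from Theorem 3.

## Appendix A. Coupling Parameter of Some Popular Kernels

**Proof of Proposition 1.** Replace $K$ by $K/\sqrt\Lambda$ and $\eta$ by $\eta\Lambda$, so that $\Lambda=1$. Then $\|K_j\|\le1$ for $j\notin\mathcal S$. Implied constants depend only on $g$.

Let $v^0=\mathbf 1_{\mathcal S}/\sqrt{n_1}$ and write $K=\sqrt{n_1}\,v^0v^{0T}+K'+U$. The symmetric matrix $U$ vanishes on $\mathcal S^c\times\mathcal S^c$, so $\|U\|^2\le\|U\|_F^2\le2n_1\zeta^2$. Weyl's inequality gives

$$\gamma_1=(1+O(\zeta))\sqrt{n_1},\qquad\gamma_2\le(1-g+O(\zeta))\sqrt{n_1}.$$

Hence $\Gamma\ge g$ for small $\zeta$.

Let $\perp$ denote projection orthogonal to $v^0$. The eigenvalue equation gives $(\gamma_1I-K')v_\perp=(Uv)_\perp$. After a choice of sign, it follows that $\|v-v^0\|=O(\zeta)$.

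For $i\in\mathcal S$ we have $\|K_i-v^0\|\le\zeta$. For $j\notin\mathcal S$ we have $|K_j^Tv^0|\le\zeta$. Therefore

$$p_i=1+O(\zeta),\quad q_i=O(\zeta^2)\quad(i\in\mathcal S),\qquad p_j=O(\zeta^2)\quad(j\notin\mathcal S),\qquad\sum_{j\notin\mathcal S}v_j^2=O(\zeta^2). \tag{3}$$

These estimates give $L=1+O(\zeta)$ and $\bar\mu=O(\zeta^2)$. Together with $q_j\le\|K_j\|^2$, they give (a) and (b).

For (c), we have $\psi(|1-\eta p_i|)\ge\psi(1+g/2)\ge g/3$ on $\mathcal S$. Also $\psi(1-x)\ge-8x$ for small $x\ge0$, and $\sum_{j\notin\mathcal S}p_j=O(n_1\zeta^2)$. The sum in (c) is thus at least $n_1g/4$, whereas $\eta\gamma_1^2\le2n_1/g$. ∎

**Proof of Proposition 2.** By the Perron–Frobenius theorem we may take $v>0$. Since $\|v\|_1/\chi\le\gamma_1v_i\le\|v\|_1$, we have $1/(\chi^2n)\le v_i^2\le\chi^2/n$. Also $n/\chi\le\gamma_1\le n$ and $n/\chi^2\le L\le n$.

It follows that $\eta p_i\ge3$ and $\eta L\le B$, which gives (a) and (b). The sum in (c) is at least $n/2\ge\kappa\eta\gamma_1^2$. The identity $\sum_iq_i=\sum_{j\ge2}\gamma_j^2$ gives $\mu\asymp\varpi$.

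Finally, $K-\chi^{-3}\gamma_1vv^T$ has nonnegative entries and the positive eigenvector $v$. Its spectral radius is therefore $(1-\chi^{-3})\gamma_1$, which bounds $\gamma_2$. Hence $\Gamma\ge\chi^{-3}$. ∎

**Proof of Corollary 1.** Scale so that $\lambda_1=1$. For $j\ge2$ we have $\|K_j\|\le\|K'\|+\zeta\le1-g/2$. So the derivation of (3), and of the bounds on $L$, $\Gamma$ and $\bar\mu$, applies. For the lower bound on $\mu$,

$$\zeta^2\le\|(K-\gamma_1I)e_1\|^2\le\gamma_1^2\|Pe_1\|^2,\qquad q_1=\|KPe_1\|^2\ge\gamma_n^2\|Pe_1\|^2,$$

where $e_1$ is the first coordinate vector. Thus $\mu\ge v_1^2q_1/L\ge c\zeta^2$.

Take $\eta=2-\iota$ with $\iota=g^3/512$, and $B=2$. For small $\zeta$ we have $\eta L\le2-\iota/2$, and (a) and (b) hold. Since $q_{\max}\le1-g/2$, the left side of (c) is at least

$$-8\iota-O(\zeta)+g^3/16\ge g^3/32 .$$

As $\eta\gamma_1^2\le3$, condition (c) holds with $\kappa=g^3/96$. Theorem 1 with $T_2=0$ bounds the $\limsup$. The convergence rate follows from

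$$\frac1n\sum_i\|(I-\eta K_iK_i^T)b\|^2\le\Big(1-\frac{\eta(2-\eta L)\gamma_n^2}{n}\Big)\|b\|^2. \qquad∎$$

**Proof of Corollary 2.** The lower bound follows from Theorem 2 and Proposition 2. If $\varpi\le1/(2B)$, the step-size $\eta=B/n$ has $\eta\gamma_2^2/n\le B\varpi\le1/2$, so it satisfies (2). Theorem 1 then gives the upper bound. If $\varpi>1/(2B)$, use $\mathcal E^*\le1$. ∎

**Proof of Corollary 3.** The points are almost surely distinct, so $K$ is positive definite. Proposition 2 applies with $\chi=e^{2\omega}$.

Let $\varsigma=\|n^{-1}\sum_jx_jx_j^T\|$. By [9, Theorems 3.4.6 and 4.6.1], the matrix with rows $\sqrt d\,x_j^T$ has norm at most $\sqrt n+C(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$. Taking $t=\sqrt{n+d}$ gives $\varsigma\le C/\min(n,d)$.

We have $K_{ij}=e^{-\omega}e^{\omega x_i^Tx_j}$, so $|K_{ij}-e^{-\omega}|\le\omega|x_i^Tx_j|$. Apply Proposition 1 with $\mathcal S=\{1,\dots,n\}$, $\theta=e^{-\omega}$ and $g=1/3$. Here $\zeta^2\le\omega^2e^{2\omega}\varsigma$, so $\bar\mu\le C/\min(n,d)$.

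For the reverse bound, the exponential series and the Schur product theorem give $K\succeq\omega e^{-\omega}(x_i^Tx_j)_{i,j}$. The matrix $(x_i^Tx_j)_{i,j}$ has trace $n$, top eigenvalue $n\varsigma$ and rank at most $\min(n,d)$. By monotonicity of eigenvalues and Cauchy–Schwarz,

$$\sum_{j\ge2}\gamma_j^2\ge\omega^2e^{-2\omega}\,\frac{n^2(1-\varsigma)^2}{\min(n,d)} .$$

Since $\gamma_1\le n$, we get $\varpi\ge c/\min(n,d)$. ∎

## Appendix B. Lemmas

Fix a step-size with $\eta L\le B$. Write $\mathbb E_i=\frac1n\sum_i$ and $A_i=I-\eta K_iK_i^T$, and set

$$h=\frac{\eta\gamma_1^2}n,\qquad\beta=(2-\eta q_{\max})_+\frac{\eta\gamma_n^2}{n},\qquad\bar p_i=\eta p_i,\qquad\bar q_i=\eta q_i,$$

$$m_i=1-\bar p_i,\qquad\xi_i=-\eta\gamma_1v_iu_i,\qquad D_i=I-\eta u_iu_i^T .$$

For $b=av+w$ with $w\perp v$, expansion gives

$$A_ib=(m_ia+\xi_i^Tw)\,v+(D_iw+a\xi_i). \tag{4}$$

We have $D_i\xi_i=(1-\bar q_i)\xi_i$ and $\|\xi_i\|^2=\bar p_i\bar q_i$. Each of $h$, $\bar p_i$, $\bar q_i$, $|m_i|$, $\|\xi_i\|$, $\|D_i\|$ and $\|A_i\|$ is at most $B$. For $h$, this uses $\gamma_1^2=\sum_ip_i\le nL$. Condition (c) reads

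$$\mathbb E_i\psi(|m_i|)+B^{-4}\beta\ge\kappa h .$$

**Lemma 1 (Size of the coupling).** For $w\perp v$,

$$\mathbb E_i\bar p_i=h,\qquad\mathbb E_i\xi_i=0,\qquad\mathbb E_i\|\xi_i\|^2\le Bh\mu,\qquad\|\xi_i\|^2\le B^2\bar\mu, \tag{5}$$

$$\mathbb E_i|\xi_i^Tw|\le h\|w\|,\qquad\mathbb E_i(\bar p_i+\bar q_i)|\xi_i^Tw|\le2Bh\sqrt\mu\,\|w\|. \tag{6}$$

*Proof.* We have $\sum_iv_iu_i=PKv=0$. The other parts of (5) follow from the definitions.

Next, $|\xi_i^Tw|=\sqrt{\bar p_i}\,\sqrt\eta\,|u_i^Tw|$, and $\mathbb E_i\,\eta(u_i^Tw)^2=\eta\|Kw\|^2/n\le h\|w\|^2$. Cauchy–Schwarz gives the first part of (6). It also gives

$$\mathbb E_i\bar q_i|\xi_i^Tw|\le(\mathbb E_i\bar p_i\bar q_i^2)^{1/2}\sqrt h\,\|w\|\le Bh\sqrt\mu\,\|w\|,$$

$$\mathbb E_i\bar p_i\|\xi_i\|\le(Bh)^{1/2}(Bh\mu)^{1/2}=Bh\sqrt\mu. \qquad∎$$

**Lemma 2 (Action orthogonal to $v$).** Assume (b). For $w\perp v$, let $\pi_i(w)=\eta(2-\eta q_{\max})_+(u_i^Tw)^2$. Then

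$$\|D_iw\|^2\le(1+B\|\xi_i\|^2)\|w\|^2-\pi_i(w),$$

$$0\le\pi_i(w)\le\min(1,2\bar q_i)\|w\|^2,\qquad\mathbb E_i\pi_i(w)\ge\beta\|w\|^2 .$$

In particular $\beta\le1$.

*Proof.* We have $\|D_iw\|^2=\|w\|^2-\eta(2-\bar q_i)(u_i^Tw)^2$. This gives the first claim if $\bar q_i\le2$. Otherwise $\pi_i(w)=0$, and $\bar p_i\ge2$ by (b). The increase is then at most $\bar q_i^2\|w\|^2\le B\bar p_i\bar q_i\|w\|^2$.

The other claims follow from $\pi_i(w)\le\bar q_i(2-\bar q_i)_+\|w\|^2$ and $\|Kw\|\ge\gamma_n\|w\|$. ∎

## Appendix C. Directional bias of SGD with moderate step size

We prove Theorem 1 in four steps. Lemma 3 treats one update. Lemma 4 shows that a rough alignment improves to order $\mu$. Lemma 5 shows that a rough alignment is always reached. The last step handles annealing.

Constants $c,C>0$ depend only on $B$ and $\kappa$ and may change from line to line. We may assume that $\mu$ is below a small constant of this kind, since otherwise the theorem is trivial for large $C$.

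Define $\Phi(b)=\|b\|-|v^Tb|$. For $b=av+w$,

$$\Phi(b)\,\|b\|\le\|w\|^2=\Phi(b)(\|b\|+|a|)\le2\Phi(b)\,\|b\| . \tag{7}$$

**Lemma 3 (One step update of SGD).** Assume (a) and (b). Let

$$\rho_+=\mathbb E_i|m_i|,\qquad\rho_-=\mathbb E_i\max(1,|m_i|^{-1})-\frac\beta{2B}.$$

Then for every $b=av+w$,

$$\mathbb E_i|v^TA_ib|\ge\rho_+|a|-Ch\sqrt\mu\,\|w\|, \tag{8}$$

$$\mathbb E_i\Phi(A_ib)\le\rho_-\Phi(b)+Ch\big(\sqrt\mu\,\|w\|+\mu\|b\|\big). \tag{9}$$

*Proof.* By homogeneity and symmetry, take $\|b\|=1$ and $a\ge0$. By (4),

$$|v^TA_ib|\ge|m_i|a+\operatorname{sgn}(m_i)\,\xi_i^Tw .$$

Since $|\operatorname{sgn}(m_i)-1|\le2\bar p_i$ and $\mathbb E_i\xi_i=0$, inequality (8) follows from (6).

Let $\ell_i=(m_i^2a^2+\|w\|^2)^{1/2}$. Then $1/B\le\ell_i\le B$ and $|\ell_i-1|\le\bar p_i$. By (4) and Lemma 2,

$$\|A_ib\|^2\le\ell_i^2-\pi_i(w)+2a(2-\bar p_i-\bar q_i)\,\xi_i^Tw+C\|\xi_i\|^2 .$$

Use $\sqrt x\le\ell_i+(x-\ell_i^2)/(2\ell_i)$ and $|(2-\bar p_i-\bar q_i)/\ell_i-2|\le B(3\bar p_i+\bar q_i)$. This gives

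$$\|A_ib\|\le\ell_i-\frac{\pi_i(w)}{2B}+2a\,\xi_i^Tw+C(\bar p_i+\bar q_i)|\xi_i^Tw|+C\|\xi_i\|^2 .$$

Averaging with Lemmas 1 and 2 and with (7),

$$\mathbb E_i\|A_ib\|\le\mathbb E_i\ell_i-\frac{\beta}{2B}\Phi(b)+Ch(\sqrt\mu\,\|w\|+\mu).$$

Now subtract (8), and use

$$\ell_i-|m_i|a=\frac{\|w\|^2}{\ell_i+|m_i|a}\le\frac{\|w\|^2}{\min(1,|m_i|)(1+a)}=\max(1,|m_i|^{-1})\,\Phi(b).$$

This proves (9). ∎

For all $m>0$ we have $m-\max(1,1/m)\ge\psi(m)$. Since $2B\le B^4$, condition (c) gives $\rho_+-\rho_-\ge\kappa h$. Also $\rho_+\le B$ and $3/4\le\rho_-\le1+Bh$. Put

$$\tilde\rho_+=\rho_+-\kappa h/4,\qquad\tilde\rho_-=\rho_-+\kappa h/4,\qquad c_0=\kappa/(2B).$$

Then $c_0h\le1/2$, and

$$\tilde\rho_+\ge3/4,\qquad\tilde\rho_-/\tilde\rho_+\le1-c_0h. \tag{10}$$

Write $V_t=E|v^Tb_t|$ and $F_t=E\Phi(b_t)$, so that $E\|b_t\|=V_t+F_t$. This sum is positive if $b_0\ne0$. Indeed, $A_ib=0$ forces $b$ to be parallel to $K_i$, and no nonzero vector is parallel to all columns. Let $R_t=F_t/V_t\in[0,\infty]$.

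**Lemma 4 (Long run behavior with moderate step size).** Run SGD with a constant step-size satisfying Assumption 1.

1. If $R_t\le1$, then for all $j\ge0$ we have $V_{t+j}\ge\tilde\rho_+^{\,j}V_t$ and $R_{t+j}\le\min\{1,\ e^{-c_0hj}+C\mu\}$.
2. If $R_t>1$, then $F_{t+1}\le\tilde\rho_-F_t$.

*Proof.* Suppose $R_t\le1$. By (7) and Cauchy–Schwarz, $E\|Pb_t\|\le2\sqrt{R_t}\,V_t$. Lemma 3 gives

$$V_{t+1}\ge(\rho_+-Ch\sqrt\mu)V_t,\qquad F_{t+1}\le\big(\rho_-R_t+Ch\sqrt{\mu R_t}+Ch\mu\big)V_t. \tag{11}$$

For small $\mu$, the first bound gives $V_{t+1}\ge\tilde\rho_+V_t$. By Young's inequality, the second gives $F_{t+1}\le(\tilde\rho_-R_t+Ch\mu)V_t$. Hence, by (10),

$$R_{t+1}\le(1-c_0h)R_t+Ch\mu .$$

The right side is at most $1$ when $C\mu\le c_0$. Iteration proves the first claim.

If $R_t>1$, then $E\|Pb_t\|\le E\|b_t\|\le2F_t$. So (9) gives $F_{t+1}\le(\rho_-+Ch\sqrt\mu)F_t\le\tilde\rho_-F_t$. ∎

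**Lemma 5 (Arbitrary initial point).** In the setting of Lemma 4, suppose $\Gamma>0$ and $a_0=v^Tb_0\ne0$. Then $R_{t_0}\le1$ for some $t_0$ with $ht_0\le C\Gamma^{-1}\log(2\|b_0\|/|a_0|)$.

*Proof.* Suppose $R_t>1$ for all $t\le k$. We bound $k$. By Lemma 4,

$$E\|b_t\|\le2\tilde\rho_-^{\,t}\|b_0\|\qquad(t\le k).$$

Let $M_t=A_{i_{t-1}}\cdots A_{i_0}$ and $\bar A=\mathbb E_iA_i=I-\eta K^2/n$. Jensen's inequality, applied to the first $j$ indices, gives

$$E\|M_t\bar A^jb_0\|\le E\|b_{t+j}\|\le2\tilde\rho_-^{\,t+j}\|b_0\|\qquad(t+j\le k). \tag{12}$$

We now construct a linear combination of the vectors $\bar A^jb_0$ that grows at the faster rate $\tilde\rho_+$.

Let $j_0=\max\{1,\lfloor1/(2h)\rfloor\}$. Then $1/4\le hj_0\le B$, and $hj_0\le1/2$ if $j_0\ge2$. The polynomial $Q(x)=1-(1-hx)^{j_0}$ therefore satisfies $Q(0)=0$ and $1/8\le Q'\le B$ on $[0,1]$. Consequently $1/8\le Q(1)\le B$, and

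$$0\le Q(x)/Q(1)\le1-\Gamma/(8B)\qquad(0\le x\le1-\Gamma).$$

The eigenvalues of $I-\bar A^{j_0}$ are $Q(\gamma_j^2/\gamma_1^2)$. Set

$$J=\Big\lceil\frac{8B}\Gamma\log\frac{\|b_0\|}{|a_0|}\Big\rceil,\qquad\tilde b=Q(1)^{-J}(I-\bar A^{j_0})^Jb_0 .$$

Then $v^T\tilde b=a_0$ and $\Phi(\tilde b)\le\|P\tilde b\|\le|a_0|$. Lemma 4, applied to the run started at $\tilde b$, gives $E\|M_t\tilde b\|\ge\tilde\rho_+^{\,t}|a_0|$ for all $t$.

If $k<Jj_0$, then $hk\le BJ$. Otherwise take $t=k-Jj_0$. The binomial theorem and (12) give

$$\tilde\rho_+^{\,t}|a_0|\le2\,\tilde\rho_-^{\,t}\,\big(8(1+\tilde\rho_-^{\,j_0})\big)^J\|b_0\| .$$

Here $\tilde\rho_-^{\,j_0}\le e^{(B+1)B}$. By (10), $c_0ht\le CJ+\log(2\|b_0\|/|a_0|)$.

In both cases $hk\le C\Gamma^{-1}\log(2\|b_0\|/|a_0|)$. Since $h\le B$, the lemma follows. ∎

**Proof of Theorem 1.** Lemmas 4 and 5 give $R_{k_1}\le\min\{1,\epsilon+C\mu\}$.

A second-stage step-size satisfies (a) and (b) with $1/\kappa$ in place of $B$. So (11) holds for it whenever $R_t\le1$, with $h=\eta_t\gamma_1^2/n\le1-\kappa$, $\rho_+=1-h$ and $\rho_-\le1+Ch$. For small $\mu$,

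$$\rho_+-Ch\sqrt\mu\ge1-(1+\kappa/2)h\ge\kappa/2,$$

so the reciprocal of the left side is at most $1+Ch$. It follows that $R_{t+1}+\mu\le e^{Ch}(R_t+\mu)$ as long as $R_t\le1$.

Iterate until time $k$, or until $R_t$ first exceeds $1$. In either case,

$$\min(1,R_k)\le e^{CT_2}(\epsilon+C\mu).$$

Since $\|Kb\|\ge\gamma_1|v^Tb|$, we have $\mathcal E_k\le F_k/(V_k+F_k)\le\min(1,R_k)$. The upper inequality of the theorem holds because $\|K\|=\gamma_1$. ∎

## Appendix D. Limit of the directional bias

We prove both parts of Theorem 2 together. For $\nu\in\{0,1\}$, let $N(b)=\|b\|^\nu$, with $N\equiv1$ if $\nu=0$. Put

$$s_t=\frac{E[N(b_t)S(b_t)]}{E\,N(b_t)} .$$

The denominator is positive, as noted before Lemma 4. We show that a step cannot decrease $s_t$ when $s_t$ is small, and never decreases it by more than a fixed factor.

Fix a step-size with $\eta L\le B$ and a unit vector $b=av+w$. Write $S=\|w\|^2$ and

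$$r_i=K_i^Tb,\qquad\delta_i=\eta r_iu_i,\qquad\varepsilon_i=\eta(\eta\|K_i\|^2-2)r_i^2,\qquad Y=\eta Lh,\qquad G=h-\mathbb E_i\eta r_i^2 .$$

Then $G\ge0$, $PA_ib=w-\delta_i$ and $\|A_ib\|^2=1+\varepsilon_i$. Since $\|Kb\|^2=\gamma_1^2(1-S)+\|Kw\|^2$,

$$\mathbb E_iw^T\delta_i=\frac\eta n\|Kw\|^2=hS-G,\qquad\mathbb E_i\varepsilon_i\le-2(h-G)+Y. \tag{13}$$

From $r_i=\gamma_1v_ia+u_i^Tw$ we get

$$\tfrac12p_ia^2-(u_i^Tw)^2\le r_i^2\le2p_i+2(u_i^Tw)^2 .$$

Multiply by $\eta^2q_i$ and average, using $q_i\le L$ and $\mu\le1$. This gives

$$\tfrac12Y(\mu-3S)\le\mathbb E_i\|\delta_i\|^2\le2Y(\mu+S). \tag{14}$$

**Lemma 6 (One step lower bound).** For every vector $b$ and every $s\in[0,1]$,

$$\mathbb E_i\big[N(A_ib)(S(A_ib)-s)\big]\ge N(b)\Big[(1-\nu h)(S(b)-s)+Y\Big(\frac\mu{4B^2}-\frac{19}2S(b)-\frac s2\Big)\Big].$$

*Proof.* The case $b=0$ is immediate, so take $\|b\|=1$. Let $\vartheta=1-\nu/2$, and define

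$$\varphi_i=(1+\varepsilon_i)^{-\vartheta}\quad\text{if }\varepsilon_i\ge0,\qquad\varphi_i=1-\vartheta\varepsilon_i\quad\text{if }\varepsilon_i<0 .$$

Convexity of $x\mapsto(1+x)^{-\vartheta}$ and $\|A_i\|\le B$ give

$$N(A_ib)S(A_ib)\ge\varphi_i\|w-\delta_i\|^2,\qquad\varphi_i\ge\max(1-\vartheta\varepsilon_i,\ B^{-2}).$$

The quantity $(\varphi_i-1)^2/\varphi_i$ is at most $\varepsilon_i$ if $\varepsilon_i\ge0$, and at most $\varepsilon_i^2$ otherwise. In both cases it is at most $4\eta^2Lr_i^2$. Its average is thus at most $4Y$.

By Young's inequality,

$$\varphi_i\|w-\delta_i\|^2\ge\varphi_iS-2w^T\delta_i+\frac{\varphi_i}2\|\delta_i\|^2-2\,\frac{(\varphi_i-1)^2}{\varphi_i}\,S .$$

Averaging with (13) and (14),

$$\mathbb E_i[N(A_ib)S(A_ib)]\ge(1-\nu h)S+\big(2-(2-\nu)S\big)G+Y\Big(\frac\mu{4B^2}-\Big(9+\frac3{4B^2}\Big)S\Big).$$

The coefficient of $G$ is at least $\nu$, and $9+3/(4B^2)\le19/2$. On the other hand,

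$$\mathbb E_iN(A_ib)\le1+\frac\nu2\,\mathbb E_i\varepsilon_i\le1-\nu h+\nu G+\frac Y2 .$$

Subtract $s$ times this bound and drop the nonnegative term $\nu G(1-s)$. ∎

**Proof of Theorem 2.** Apply Lemma 6 to $b_t$ with the deterministic value $s=s_t$, and take expectations. The term containing $1-\nu h$ has mean zero. Hence

$$(s_{t+1}-s_t)\,EN(b_{t+1})\ge Y\Big(\frac\mu{4B^2}-10s_t\Big)EN(b_t).$$

So $s_{t+1}\ge s_t$ whenever $s_t\le\mu/(40B^2)$.

For a unit vector $b$, Jensen's inequality and (2) give

$$\mathbb E_i\|PA_ib\|^2\ge\|(I-\eta_tK^2/n)w\|^2\ge B^{-2}S(b).$$

Together with $\|A_i\|\le B$, this gives for every $b$

$$\mathbb E_i[N(A_ib)S(A_ib)]\ge B^{\nu-4}N(b)S(b),\qquad N(A_ib)\le B^\nu N(b).$$

Thus $s_{t+1}\ge B^{-4}s_t$ at every step. By induction, $s_t\ge s_*$ for all $t$.

The case $\nu=0$ is the first claim. The second follows from the case $\nu=1$ and

$$\|Kb\|\le\gamma_1\|b\|\sqrt{1-\Gamma S(b)}\le\gamma_1\|b\|\big(1-\Gamma S(b)/2\big). \qquad∎$$

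## Appendix E. Directional bias of a single run

We follow a reference run started at $v$, and then show that the actual run, driven by the same indices, takes on its direction. As in Appendix C, we may assume that $\mu$ is small.

Let $z,d\perp v$ with $\|z\|\le1/(2B^2)$. Then $|\xi_i^Tz|\le1/(2B)$, so by (a) we can define

$$\tilde m_i=m_i+\xi_i^Tz,\qquad z_i'=\frac{D_iz+\xi_i}{\tilde m_i},\qquad d_i'=\frac{D_id-(\xi_i^Td)z_i'}{\tilde m_i},$$

where $|\tilde m_i|\ge1/(2B)$. By (4),

$$A_i(v+z)=\tilde m_i(v+z_i'),\qquad A_id=(\xi_i^Td)(v+z_i')+\tilde m_id_i'. \tag{15}$$

**Lemma 7 (Local contraction).** Under Assumption 1, there is $r_0\in(0,1/(2B^2)]$, depending only on $B$ and $\kappa$, such that for $\|z\|\le r_0$,

$$\mathbb E_i\|z_i'\|^{2j}\le(1-\kappa h/2)\|z\|^{2j}+Ch\mu\bar\mu^{j-1}\qquad(j=1,2), \tag{16}$$

$$\mathbb E_i\big[\|d_i'\|^2\,\mathbf 1\{\|z_i'\|\le r_0\}\big]\le(1-\kappa h/2)\|d\|^2. \tag{17}$$

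*Proof.* The constants below do not depend on $r_0$. For $j=1,2$,

$$|\tilde m_i^{-2j}-m_i^{-2j}|\le C|\xi_i^Tz|,\qquad|m_i^{-2j}-1|\le C\bar p_i,\qquad B^{-4}\le m_i^{-2j}\le1-\psi(|m_i|). \tag{18}$$

By (18), (c), (6) and Lemma 2, every $w\perp v$ satisfies

$$\mathbb E_i\,\tilde m_i^{-2j}\big(\|w\|^2-\pi_i(w)\big)\le(1-\kappa h+Chr_0)\|w\|^2. \tag{19}$$

Let $Z=\|z\|^2$. Lemma 2 gives $\|D_iz+\xi_i\|^2\le Z-\pi_i(z)+\Xi_i$, where

$$\Xi_i=2(1-\bar q_i)\,\xi_i^Tz+(B+1)\|\xi_i\|^2 .$$

For $j=2$, we square this bound and use

$$(Z-\pi_i(z))^2\le Z(Z-\pi_i(z)),\qquad\pi_i(z)\le2\bar q_iZ,\qquad\Xi_i^2\le C(Z\|\xi_i\|^2+\|\xi_i\|^4).$$

For both values of $j$, the result is

$$\|D_iz+\xi_i\|^{2j}\le Z^{j-1}\Big[Z-\pi_i(z)+2j\,\xi_i^Tz+C\bar q_i|\xi_i^Tz|+C\|\xi_i\|^2\Big]+C\|\xi_i\|^{2j}.$$

Multiply by $\tilde m_i^{-2j}$ and average. By (18), the signed term satisfies

$$\tilde m_i^{-2j}\,\xi_i^Tz\le\xi_i^Tz+C\bar p_i|\xi_i^Tz|+C\|\xi_i\|^2,$$

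and $\xi_i^Tz$ has mean zero. So Lemma 1 and (19) give

$$\mathbb E_i\|z_i'\|^{2j}\le(1-\kappa h+Chr_0)Z^j+ChZ^{j-1}\big(\sqrt{\mu Z}+\mu\big)+Ch\mu\bar\mu^{j-1}.$$

Choose $r_0$ with $Cr_0\le\kappa/4$. Young's inequality bounds the middle term by $\kappa hZ^j/4+Ch\mu^j$. This proves (16).

If $\|z_i'\|\le r_0$, Lemma 2 gives

$$\|d_i'\|^2\le\tilde m_i^{-2}\big(\|d\|^2-\pi_i(d)\big)+C\|\xi_i\|^2\|d\|^2+Cr_0\|d\|\,|\xi_i^Td| .$$

The right side is nonnegative for every $i$. By (19) and Lemma 1, its average is at most $(1-\kappa h+Chr_0+Ch\mu)\|d\|^2$. This proves (17) for small $r_0$ and $\mu$. ∎

**Proof of Theorem 3.** *First stage.* Start from $z_0=0$, $d_0=Pb_0$ and $H_0=1$. Set

$$z_{t+1}=(z_t)'_{i_t},\qquad d_{t+1}=(d_t)'_{i_t},\qquad H_{t+1}=\tilde m_{i_t}H_t,$$

up to the first time $t_*$ at which $\|z_t\|>r_0$. The quantities $z_t$, $H_t$ and $t_*$ depend only on the indices. By (15) and induction, for $t\le t_*$,

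$$M_tv=H_t(v+z_t),\qquad b_t=a_t(v+z_t)+H_td_t,\qquad\text{where } a_t=v^Tb_t. \tag{20}$$

Condition (c) implies $\kappa h\le2$. Iterating (16) with $j=1$, and iterating (17), gives

$$E\big[\|z_{k_1}\|^2;\ t_*>k_1\big]\le C\mu,\qquad E\big[\|d_{k_1}\|^2;\ t_*>k_1\big]\le e^{-\kappa T_1/2}E\|b_0\|^2 .$$

Summing (16) with $j=2$ gives $E\|z_{\min(k_1,t_*)}\|^4\le CT_1\mu\bar\mu$. By Markov's inequality,

$$\Pr(t_*\le k_1)\le CT_1\mu\bar\mu .$$

Condition on an index sequence with $t_*>k_1$. Then $a_{k_1}=v^TM_{k_1}b_0$ is Gaussian, with standard deviation $\sigma\|M_{k_1}^Tv\|\ge\sigma|H_{k_1}|>0$. So the event $|a_{k_1}|\le\epsilon\sigma|H_{k_1}|$ has conditional probability at most $\epsilon$. Outside this event, (20) gives

$$S(b_{k_1})\le2\|z_{k_1}\|^2+\frac{2\|d_{k_1}\|^2}{\epsilon^2\sigma^2}.$$

Combining these bounds with $S\le1$ and the assumption on $T_1$,

$$E\,S(b_{k_1})\le CT_1\mu\bar\mu+\epsilon+C\mu+\frac{2e^{-\kappa T_1/2}E\|b_0\|^2}{\epsilon^2\sigma^2}\le C(\mu+T_1\mu\bar\mu+\epsilon).$$

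*Second stage.* Use the notation of Appendix D for a unit vector $b$ and a step-size with $\eta L\le1-\kappa$. Then $\|A_ib\|\ge\kappa$, so $\|A_ib\|^{-2}\le1+2\kappa^{-2}\eta r_i^2$. Hence

$$S(A_ib)\le\|w-\delta_i\|^2+4\kappa^{-2}\eta r_i^2\big(S+\|\delta_i\|^2\big).$$

We have $\eta r_i^2\le1$, $\mathbb E_i\eta r_i^2\le h$ and $Y\le h$. Also $\mathbb E_iw^T\delta_i\ge0$ by (13). With (14), these give

$$\mathbb E_iS(A_ib)+\mu\le(1+Ch)(S(b)+\mu).$$

This extends to all $b$, including $b=0$. Iterating over the second stage contributes the factor $e^{CT_2}$. ∎

## Appendix F. Effect of directional bias

**Proof of Theorem 4.** We have $b^TKb\le\gamma_1\|b\|^2$ and $\|Kb\|^2\ge\gamma_1^2(1-S(b))\|b\|^2$. Therefore

$$\Delta(b)\le(1+2S(b))\,\Delta^*(b)\qquad\text{whenever }S(b)\le1/2 .$$

By Theorem 3 and Markov's inequality, $S(b_k)\le\mathcal B/\delta\le1/2$ with probability at least $1-\delta$. This proves the first claim.

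For GD, $b_k=(I-\eta K^2/n)^kb_0$. The factors $1-\eta\gamma_j^2/n$ are positive, and they are largest on the eigenspace of $\gamma_n$. Almost surely $b_0$ has a nonzero component in that eigenspace. So $b_k/\|b_k\|$ converges to a unit vector of that eigenspace, at which $\Delta/\Delta^*=\gamma_1/\gamma_n$. ∎
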